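# A Short Proof that Abstraction Error is Compositional

Claude

*Autonomous unpublished manuscript*

## Abstract

Rischel showed that finite causal models form a category in which the Jensen–Shannon error of a composite abstraction is at most the sum of the errors of its factors. We give a short, self-contained proof of this theorem and of the enrichment of stochastic matrices in metric spaces on which it rests. Earlier proofs use separate arguments for the triangle inequality and for compatibility with composition. We obtain both from one integral, which is at once an inner product and an expected minimum. No entropy inequality and no convexity property of the logarithm is assumed.

## 1 Introduction

> It is futile to do with more what can be done with fewer.
>
> William of Ockham

A detailed causal model is often simplified in stages, and each stage may distort its predictions a little. One would like to judge the end result by checking the stages one at a time. Rubenstein et al [12] showed that *exact* transformations of causal models compose. In [10], Rischel assigns an *error* $e(\alpha)$ to every abstraction $\alpha$ between finite models, and proves that

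$$e(\beta\alpha)\le e(\alpha)+e(\beta).$$

This inequality ([10, Lemma 4.19]) makes finite models into an enriched category. Its substance lies in the fact that the Jensen–Shannon distance is a metric compatible with composition of stochastic matrices ([10, Proposition 3.19]). No result in [10] carries the label "Theorem", and I take these two statements together as its main theorem. Compositionality is also the central result of the subsequent paper of Rischel and Weichwald [11].

The proof in [10] draws on two sources. The triangle inequality is quoted from Endres–Schindelin [2] (see also [7]). Compatibility with composition is derived by expressing the divergence as a mutual information, and then invoking the data processing inequality and the fact that conditioning reduces entropy. The first half has well-known improvements. Fuglede–Topsøe [3] and Briët–Harremoës [1] embed the distance in Hilbert space, and Lin [5, Proposition 5.16] gives a short direct proof by an integral. The shortest complete route I know combines such an integral with a separate argument for the second half, using either entropy inequalities or the convexity theory of $f$-divergences. In related work, Perrone [9] studies enrichments by other divergences, and Méloux et al [6] prove an additive bound for an averaged total variation error.

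In this paper, we remove the separate argument. The coordinates of the Hilbert space embedding can be chosen to be *tail probabilities*. A product of two tail probabilities is the tail probability of a minimum of independent variables, so the inner product is an expected minimum. Compatibility with composition, on both sides, then reduces to the fact that a sum of minima is at most the minimum of the sums.

### 1.1 Guide to reading

Section 2 contains the two categorical definitions we need. Section 3 contains all the analysis: Lemma 3.3 evaluates the integral, and Proposition 3.5 deduces Propositions 3.19 and 3.20 of [10]. In Section 4, I prove the error bound, Theorem 4.5, with the original hypotheses and constant. Zero probabilities are allowed throughout. Beyond elementary calculus, the only outside facts used are Tonelli's theorem and the triangle inequality in $L^2$.

Section 5 records the consequence for profinite models. The structural results about those models in [10], such as the flatness criterion, are a separate matter and are not reproved here.

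### 1.2 Acknowledgements

The definitions, the statements and the final pasting of two squares are due to Rischel [10]. I claim no novelty for the triangle inequality argument, which is a Hilbert space embedding of the kind found in [1, 3, 5]. Proving data processing by writing a divergence as a mixture of minima is an idea I know from Liese–Vajda [4]. Turning an integral of distribution functions into an expectation over independent samples is standard in the theory of energy distances [13]. The product formula in Definition 4.2 is the usual truncated factorization [8]. My contribution is the observation that the embedding and the mixture of minima can be taken to be the same formula. I have not seen this elsewhere.

## 2 Category Theory

We use enriched categories only in the following concrete forms (compare [10, Remarks 2.47 and 2.49]).

**Definition 2.1.** A $\mathsf{Met}$-*category* is a category with a metric $d$ on each set of morphisms, such that

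$$d(hf,hg)\le d(f,g)\qquad\text{and}\qquad d(fh,gh)\le d(f,g)$$

whenever the composites are defined. A symmetric monoidal product $\otimes$ is *compatible* with $d$ if tensoring with a fixed morphism, on either side, does not increase distances.

**Definition 2.2.** An $\mathsf{Err}$-*category* is a category in which each morphism has an error $e(f)\in[0,\infty]$, such that identities have error zero and $e(gf)\le e(f)+e(g)$.

## 3 Probability theory

### 3.1 FinStoch

**Definition 3.1.** The objects of $\mathsf{FinStoch}$ are finite sets. A morphism, or *kernel*, $f:\mathcal X\to\mathcal Y$ assigns a probability distribution $f_x$ on $\mathcal Y$ to each $x\in\mathcal X$. It acts on a distribution $p$ on $\mathcal X$ by

$$(fp)(y)=\sum_x p(x)f_x(y).$$

Composition is given by $(gf)_x=g(f_x)$. The monoidal product is given by product distributions, $(f\otimes h)_{(x,x')}=f_x\otimes h_{x'}$. We regard a function as a kernel whose values are point masses.

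### 3.2 Jensen–Shannon divergence

**Definition 3.2.** Let $H(p)=-\sum_x p(x)\log_2p(x)$, with $0\log 0=0$. For distributions $p,q$ on a finite set, and for parallel kernels $f,g$, put

$$\mathrm{JSD}(p,q)=H\Big(\frac{p+q}2\Big)-\frac{H(p)+H(q)}2,$$

$$d(p,q)=\sqrt{\mathrm{JSD}(p,q)},\qquad d(f,g)=\max_x d(f_x,g_x).$$

An empty maximum is $0$. Nonnegativity of $\mathrm{JSD}$ will come out of the proof of Proposition 3.5.

It is easier to work with the overlap of two distributions than with their divergence. For $a,b\ge0$, let

$$k(a,b)=(a+b)\ln(a+b)-a\ln a-b\ln b,$$

and let $K(p,q)=\sum_x k(p(x),q(x))$. Since $\sum_x(p(x)+q(x))=2$, expanding the definitions gives

$$K(p,q)=\big(1-\mathrm{JSD}(p,q)\big)\ln4. \tag{1}$$

Fix independent positive random variables $Z,Z'$, each with distribution function $e^{-1/r}$ for $r>0$. (They are reciprocals of standard exponential variables.) For $a\ge0$ and $r>0$, write

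$$t_a(r)=\Pr(aZ>r)=1-e^{-a/r}.$$

**Lemma 3.3.** For all $a,b\ge0$,

$$k(a,b)=\int_0^\infty t_a(r)\,t_b(r)\,dr=\mathbb E\min(aZ,bZ').$$

*Proof.* We have $t_a(r)=\int_0^a r^{-1}e^{-u/r}\,du$. By Tonelli's theorem,

$$
\begin{aligned}
\int_0^\infty t_a(r)t_b(r)\,dr
&=\int_0^a\!\!\int_0^b\!\!\int_0^\infty e^{-(u+v)/r}\,\frac{dr}{r^2}\,dv\,du
=\int_0^a\!\!\int_0^b\frac{dv\,du}{u+v}\\
&=\int_0^a\big(\ln(u+b)-\ln u\big)\,du=k(a,b).
\end{aligned}
$$

By independence, $t_a(r)t_b(r)=\Pr(\min(aZ,bZ')>r)$. Integrating the tail probability of a nonnegative random variable gives its expectation. □

**Corollary 3.4.** For finitely many numbers $w_i,a_i,b_i\ge0$,

$$k\Big(\sum_i w_ia_i,\ \sum_i w_ib_i\Big)\ \ge\ \sum_i w_i\,k(a_i,b_i).$$

*Proof.* The sum $\sum_i w_i\min(a_iZ,b_iZ')$ is at most $(\sum_i w_ia_i)Z$ and at most $(\sum_i w_ib_i)Z'$, hence at most their minimum. Take expectations. □

**Proposition 3.5.** The distance $d$ makes $\mathsf{FinStoch}$ a $\mathsf{Met}$-category, and $\otimes$ is compatible with $d$.

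*Proof.* First we read $K$ as an inner product. Send a distribution $p$ on $\mathcal X$ to the vector $\Phi(p)=(t_{p(x)})_{x\in\mathcal X}$. By Lemma 3.3, this lies in the Hilbert space $L^2(0,\infty)^{\mathcal X}$, and $\langle\Phi(p),\Phi(q)\rangle=K(p,q)$. By (1),

$$\|\Phi(p)-\Phi(q)\|^2=K(p,p)+K(q,q)-2K(p,q)=(2\ln4)\,\mathrm{JSD}(p,q).$$

The map $\Phi$ is injective, because $t_a$ and $t_b$ differ at every point when $a\ne b$. Hence $d$ is a metric on distributions. Taking the maximum over inputs gives a metric on kernels.

Next, let $f,g,h:\mathcal X\to\mathcal Y$ be kernels, and let $p,q$ be distributions on $\mathcal X$. Apply Corollary 3.4 at each $y\in\mathcal Y$, first with weights $w_x=h_x(y)$ and then with weights $w_x=p(x)$:

$$
\begin{aligned}
K(hp,hq)&\ \ge\ \sum_{x,y}h_x(y)\,k\big(p(x),q(x)\big)=K(p,q),\\
K(fp,gp)&\ \ge\ \sum_{x,y}p(x)\,k\big(f_x(y),g_x(y)\big)\ \ge\ \min_xK(f_x,g_x).
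\end{aligned}
$$

By (1), these say that $d(hp,hq)\le d(p,q)$ and $d(fp,gp)\le d(f,g)$. Applied at each input, they give the two inequalities of Definition 2.1.

Finally, for a fixed distribution $s$, the map $p\mapsto p\otimes s$ is the action of the kernel $x\mapsto\delta_x\otimes s$, so it does not increase $d$. The same holds for $p\mapsto s\otimes p$. Applying this at each input gives compatibility with $\otimes$. □

## 4 Finite Graphical models

We now recall the models and abstractions of [10, Section 4].

**Definition 4.1.** A *finite model* $M$ consists of:

1. A finite directed acyclic graph, with vertex set $V(M)$.
2. A finite set $M[v]$ for each vertex $v$. For $S\subseteq V(M)$, we write $M[S]=\prod_{v\in S}M[v]$.
3. For each vertex $v$, a kernel $\varphi_v:M[\mathrm{pa}(v)]\to M[v]$, where $\mathrm{pa}(v)$ is the set of parents of $v$. We write its entries as $\varphi_v(x_v\mid x_{\mathrm{pa}(v)})$.

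**Definition 4.2.** For $S\subseteq V(M)$, the *interventional kernel* $P_M^S:M[S]\to M[V(M)]$ sends $s$ to the distribution

$$x\ \longmapsto\ \mathbf 1[x_S=s]\prod_{v\notin S}\varphi_v(x_v\mid x_{\mathrm{pa}(v)}). \tag{2}$$

For $T\subseteq V(M)$, we let $P_M^{S,T}:M[S]\to M[T]$ be its composite with the projection to $M[T]$.

In [10, Definition 4.3], this distribution is built by sampling the variables outside $S$ one at a time, parents before children, keeping all earlier values. Each step contributes one factor of (2). So (2) is a probability distribution, and it is the result of that construction for every admissible order.

**Definition 4.3.** An *abstraction* $\alpha:M\to M'$ consists of:

1. A surjection from a subset of $V(M)$ onto $V(M')$. We write $\alpha^{-1}S$ for the preimage of $S\subseteq V(M')$.
2. A surjective function $\alpha_v:M[\alpha^{-1}\{v\}]\to M'[v]$ for each $v\in V(M')$.

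Taking the product over $v\in S$ gives a function $\alpha_S:M[\alpha^{-1}S]\to M'[S]$.

Given also $\beta:M'\to M''$, we define $\beta\alpha$ by composing the partial maps on vertices and setting $(\beta\alpha)_v=\beta_v\,\alpha_{\beta^{-1}\{v\}}$. Products and composites of surjections are surjective, so this is an abstraction. It satisfies

$$(\beta\alpha)^{-1}S=\alpha^{-1}\beta^{-1}S,\qquad(\beta\alpha)_S=\beta_S\,\alpha_{\beta^{-1}S}. \tag{3}$$

By (3), composition is associative, and the abstractions made of identity maps are units. We obtain a category $\mathsf{FinMod}$.

**Definition 4.4.** The *error* of $\alpha:M\to M'$ is

$$e(\alpha)=\max_{\substack{S,T\subseteq V(M')\\ S\cap T=\emptyset}}d\Big(\alpha_T\,P_M^{\alpha^{-1}S,\,\alpha^{-1}T},\ \ P_{M'}^{S,T}\,\alpha_S\Big).$$

**Theorem 4.5.** $\mathsf{FinMod}$ is an $\mathsf{Err}$-category. That is, identities have error zero, and all abstractions $\alpha:M\to M'$ and $\beta:M'\to M''$ satisfy

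$$e(\beta\alpha)\le e(\alpha)+e(\beta).$$

*Proof.* For an identity, the two kernels in Definition 4.4 are equal, so the error is zero.

Let $S,T\subseteq V(M'')$ be disjoint. Then $A=\beta^{-1}S$ and $B=\beta^{-1}T$ are also disjoint. Write

$$P=P_M^{\alpha^{-1}A,\,\alpha^{-1}B},\qquad P'=P_{M'}^{A,B},\qquad P''=P_{M''}^{S,T}.$$

By Proposition 3.5,

$$
\begin{aligned}
d(\beta_T\alpha_BP,\ P''\beta_S\alpha_A)
&\le d(\beta_T\alpha_BP,\ \beta_TP'\alpha_A)+d(\beta_TP'\alpha_A,\ P''\beta_S\alpha_A)\\
&\le d(\alpha_BP,\ P'\alpha_A)+d(\beta_TP',\ P''\beta_S)\\
&\le e(\alpha)+e(\beta).
\end{aligned}
$$

By (3), the maximum of the left-hand side over all such $S,T$ is $e(\beta\alpha)$. □

This completes the proof of the main theorem.

**Remark 4.6.** In the variant of [11], a transformation $\alpha$ also carries kernels $\iota_\alpha$ which turn high-level interventions into low-level ones. Suppressing the sets of variables, one then compares $\alpha P\iota_\alpha$ with $P'$. Since Proposition 3.5 holds for arbitrary kernels, it covers this case too. Passing through $\beta P'\iota_\beta$ gives

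$$d(\beta\alpha P\iota_\alpha\iota_\beta,\ P'')\le d(\alpha P\iota_\alpha,\ P')+d(\beta P'\iota_\beta,\ P'').$$

## 5 Profinite models

The error bound passes to the infinite models of [10, Section 5] with no further analysis.

**Definition 5.1.** An *error functor* is a functor $X:\mathsf{FinMod}\to\mathsf{Set}$ with a function $e:X(M)\to[0,\infty]$ for each $M$, such that $e(X(\alpha)m)\le e(\alpha)+e(m)$. A *morphism* $\theta:X\to Y$ is a natural family of functions $\theta_M:Y(M)\to X(M)$. Its error is the least $c\in[0,\infty]$ such that $e(\theta_Mm)\le c+e(m)$ for all $M$ and all $m\in Y(M)$.

The profinite models of [10] form the full subcategory of *flat* error functors. The next statement holds without that restriction, so we do not need the definition of flatness.

**Corollary 5.2.** Error functors, and in particular profinite models, form an $\mathsf{Err}$-category. Each finite model $M$ defines an error functor $\mathsf{FinMod}(M,-)$, and this assignment preserves the errors of morphisms.

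*Proof.* Identities admit the constant $c=0$, and admissible constants add under composition. This proves the first claim. Theorem 4.5 says that $\mathsf{FinMod}(M,-)$ is an error functor. An abstraction $\alpha:M\to M'$ induces the morphism $\beta\mapsto\beta\alpha$. Its error is at most $e(\alpha)$ by Theorem 4.5, and at least $e(\alpha)$ by taking $\beta=1_{M'}$. □
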